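\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Condition}{Condition}[section]
\newtheorem{Integrator}{Integrator}
\newtheorem{Remark}{Remark}[section]

\begin{document}

\title{From squaring of matrices to composition of Verlet steps:\\
a short proof that the Tao--Owhadi--Marsden integrator is symplectic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Tao, Owhadi and Marsden that their scaling-and-squaring integrator for Hamiltonian systems with slowly varying quadratic stiff potentials is symplectic in all variables. The initial matrices of the scheme encode one Verlet step on the full phase space, and each squaring composes the encoded map with itself. The proof holds for $C^2$ potentials in any dimension, with no restriction on the timestep or the stiffness.

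We also show that the second theorem of the same paper, on uniform first-order convergence of positions, is false as stated. For exact matrix exponentials, a positive definite stiffness matrix, and bounded trajectories and energies, we prove a weaker error bound in its place.
\end{abstract}

\section{Introduction}

This paper concerns the numerical integration of the system with Hamiltonian
\begin{equation}\label{ham}
 \mathcal H=\tfrac12|u|^2+\tfrac12|v|^2+V(x,y)+\tfrac1{2\epsilon}\,x^TK(y)x .
\end{equation}
Here $x,u\in\mathbb R^{d_f}$ are the fast position and momentum, $y,v\in\mathbb R^{d_s}$ are the slow ones, and $K(y)$ is symmetric. We write $q=(x,y)$, $p=(u,v)$ and $z=(x,u)$. The functions $V$ and $K$ are of class $C^2$, so that the maps below have Jacobians.

Tao, Owhadi and Marsden \cite{TOM} integrate \eqref{ham} with a coarse timestep $H$. Their method freezes $y$ during the stiff part of a step, expresses that part through block matrix exponentials, and approximates the exponentials by $n$ squarings. The central difficulty of their paper is to keep this approximation symplectic in the slow and fast variables together. Their solution is \cite[Theorem 3.1]{TOM}. Its proof takes six lemmas: it computes the full Jacobian, extracts a criterion for symplecticity, and carries four matrix identities through the squarings.

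We prove the same theorem, in the same generality, by identifying the map that the scheme computes. It is exactly $2^n$ Verlet steps for the stiff part of the Hamiltonian, \emph{including the update of the slow momentum}. The whole argument is in Section \ref{sec:symp}, and it never differentiates the output of the scheme.

The other theorem proved about the method, \cite[Theorem 3.2]{TOM}, asserts an error $\mathcal O(H)$ in the positions, uniformly in $\epsilon$. We do not reprove it, because it is false as stated. Section \ref{sec:ex} gives an example that satisfies its hypotheses and whose error stays above $1/40$ as $H$ and $\epsilon$ tend to zero together. Section \ref{sec:conv} proves a weaker bound for exact exponentials and positive definite $K$, assuming bounded trajectories and energies. The proof of symplecticity uses neither of these two sections.

\section{The method}

This section recalls the method of \cite{TOM} in lighter notation. As in that paper, the mass matrix is the identity.

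\subsection{Splitting}

Put $L=\epsilon^{-1}K(y)$ and $L_i=\partial L/\partial y_i$ for $i=1,\dots,d_s$. Split $\mathcal H$ into
\[
 \mathcal H_1=\tfrac12|v|^2,\qquad \mathcal H_2=V(x,y),\qquad
 \mathcal H_3=\tfrac12|u|^2+\tfrac12x^TLx,
\]
and let $\phi^1,\phi^2,\phi^3$ be the corresponding flows over time $H$. The first is $y\mapsto y+Hv$, and the second is $p\mapsto p-H\nabla V(q)$. The third solves
\begin{equation}\label{stiff}
 \dot x=u,\qquad \dot u=-Lx,\qquad \dot y=0,\qquad \dot v_i=-\tfrac12x^TL_ix .
\end{equation}
For $2d_f\times2d_f$ matrices $F$ and $G=(G_1,\dots,G_{d_s})$ that depend on $y$, define a map of the full phase space by
\begin{equation}\label{Psi}
 \Psi_{F,G}:\qquad z\mapsto Fz,\qquad y\mapsto y,\qquad
 v_i\mapsto v_i-\tfrac12(Fz)^TG_iz .
\end{equation}

\begin{Integrator}\label{int1}
One coarse step is the map $\Psi_{F,G}\circ\phi^2\circ\phi^1$.
\end{Integrator}

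\subsection{Matrix exponentiation}

By \emph{exact exponentials} we mean the choice
\begin{equation}\label{exp}
 \begin{bmatrix}P&G_i\\0&F\end{bmatrix}
 =\exp\left(H\begin{bmatrix}-N^T&M_i\\0&N\end{bmatrix}\right),\qquad
 N=\begin{bmatrix}0&I\\-L&0\end{bmatrix},\quad
 M_i=\begin{bmatrix}L_i&0\\0&0\end{bmatrix}.
\end{equation}
Van Loan's formula \cite{VL} states that then $F=e^{HN}$ and $F^TG_i=\int_0^He^{sN^T}M_ie^{sN}\,ds$. Hence $\Psi_{F,G}=\phi^3$ for this choice. In \cite{TOM} the blocks $P,G_i,F$ are called $F_2,G_{2,i},F_3$, and they are approximated as follows.

\begin{Integrator}\label{int2}
Fix an integer $n\ge1$ and put $h=H/2^n$. Start from $(P,G_i,F)=(A,B_i,C)$, where
\begin{gather*}
 A=\begin{bmatrix}I-\frac{h^2}2L&hL\\[2pt]-h(I-\frac{h^2}4L)&I-\frac{h^2}2L\end{bmatrix},\qquad
 C=\begin{bmatrix}I-\frac{h^2}2L&h(I-\frac{h^2}4L)\\[2pt]-hL&I-\frac{h^2}2L\end{bmatrix},\\
 B_i=\begin{bmatrix}hL_i&\frac{h^2}2L_i\\[2pt]-\frac{h^2}2L_i&-\frac{h^3}4L_i\end{bmatrix}.
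\end{gather*}
Square the block triangular matrices $n$ times; that is, repeat $n$ times the update
\begin{equation}\label{square}
 (P,\;G_i,\;F)\longleftarrow(P^2,\;PG_i+G_iF,\;F^2).
\end{equation}
Use the resulting $F$ and $G$ in Integrator \ref{int1}.
\end{Integrator}

\section{Analysis}

\subsection{Symplecticity}\label{sec:symp}

A \emph{drift} $(q,p)\mapsto(q+\nabla W(p),p)$ and a \emph{kick} $(q,p)\mapsto(q,p-\nabla W(q))$ are symplectic for every $C^2$ function $W$, because the Hessian of $W$ is symmetric. The Verlet step $\sigma_h$ for \eqref{stiff} is a drift, a kick with $W=\frac h2x^TL(y)x$, and a second drift. It fixes $y$ and is given by
\begin{equation}\label{verlet}
 \bar x=x+\tfrac h2u;\qquad
 u^+=u-hL\bar x,\quad v_i^+=v_i-\tfrac h2\bar x^TL_i\bar x;\qquad
 x^+=\bar x+\tfrac h2u^+ .
\end{equation}

\begin{lemma}\label{start}
$\Psi_{C,B}=\sigma_h$ and $A^TC=I$.
\end{lemma}

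\begin{proof}
Eliminating $\bar x$ from \eqref{verlet} gives $z^+=Cz$. The two block rows of $B_iz$ are $hL_i\bar x$ and $-\frac{h^2}2L_i\bar x$, so
\[
 (Cz)^TB_iz=h\,(x^+-\tfrac h2u^+)^TL_i\bar x=h\,\bar x^TL_i\bar x .
\]
Thus $\Psi_{C,B}=\sigma_h$. Since $L$ is symmetric, $A^T$ is $C$ with $h$ replaced by $-h$. As $\sigma_{-h}$ undoes $\sigma_h$, we get $A^TC=I$.
\end{proof}

\begin{lemma}\label{double}
If $P^TF=I$, then the update \eqref{square} preserves this relation and replaces $\Psi_{F,G}$ by $\Psi_{F,G}\circ\Psi_{F,G}$.
\end{lemma}

\begin{proof}
We have $(P^2)^TF^2=P^T(P^TF)F=I$. Since $F^TP=I$,
\begin{equation}\label{key}
 (F^2z)^T(PG_i+G_iF)z=(Fz)^TG_iz+(F^2z)^TG_i(Fz).
\end{equation}
Up to the factor $-\frac12$, the terms on the right are the increments of $v_i$ in two successive applications of \eqref{Psi}. Both applications use the same matrices, because $y$ does not move, and together they send $z$ to $F^2z$.
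\end{proof}

\begin{theorem}\label{main}
Let $V$ and the symmetric matrix function $K$ be of class $C^2$. For all $d_f,d_s,n\ge1$ and $H,\epsilon>0$, one step of Integrator \ref{int1} with the matrices of Integrator \ref{int2} equals
\begin{equation}\label{step}
 \sigma_h^{\,2^n}\circ\phi^2\circ\phi^1 .
\end{equation}
In particular, the method is symplectic in all variables.
\end{theorem}

\begin{proof}
Lemma \ref{start} and $n$ applications of Lemma \ref{double} give $\Psi_{F,G}=\sigma_h^{\,2^n}$. The map \eqref{step} is a composition of drifts and kicks.
\end{proof}

\begin{Remark}
Formula \eqref{step} also gives exact conservation of angular momenta. Let $\xi=\operatorname{diag}(\xi_f,\xi_s)$ be skew-symmetric, and suppose that $V$ and $x^TK(y)x$ are invariant under $q\mapsto e^{t\xi}q$. Each drift changes $p^T\xi q$ by a multiple of $u^T\xi_fu=0$ or $v^T\xi_sv=0$. Each kick changes it by $-\nabla W(q)^T\xi q=0$.
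\end{Remark}

\subsection{Uniform convergence}\label{sec:conv}

From now on $K$ is positive definite and $\epsilon\le1$. Fix $T=mH$ and put $t_k=kH$. A subscript $k$ denotes the numerical solution after $k$ steps. The hypotheses of \cite[Theorem 3.2]{TOM} are the following two conditions.

\begin{Condition}\label{c1}
$\nabla V$ is bounded and Lipschitz on the region considered. Up to time $T$, the exact solution, the numerical solution and the values of $\mathcal H$ along both are bounded independently of $\epsilon$ and $H$.
\end{Condition}

\begin{Condition}\label{c2}
Every exact solution that starts in this region with bounded energy can be written on $[0,H]$ as
\[
 x(t)=\sqrt\epsilon\;Q(t)\sum_{j=1}^{d_f}\mathbf e_j\,a_j(t)
 \cos\big(\theta_j(t)/\sqrt\epsilon+\varphi_j\big),\qquad\theta_j(0)=0,
\]
where $\mathbf e_j$ are the coordinate vectors. Uniformly in $\epsilon$, the functions $Q$ and $a_j$ are bounded in $C^1$, the $\theta_j$ are bounded in $C^2$, and the $\dot\theta_j$ have a positive lower bound.
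\end{Condition}

The conclusion asserted there is
\begin{equation}\label{claim}
 |q(T)-q_m|\le cH,\qquad\text{with $c$ independent of $\epsilon$ and $H$.}
\end{equation}
Section \ref{sec:ex} disproves this. The following weaker estimate holds, and it does not need Condition \ref{c2}.

\begin{theorem}\label{conv}
Use Integrator \ref{int1} with exact exponentials. Let $V,K\in C^2$ with $K$ positive definite, and assume Condition \ref{c1}. Then
\[
 \max_{k\le m}|q(t_k)-q_k|\le c\,(H+\sqrt\epsilon+\Delta),
\]
where $c$ depends only on $T,V,K$ and the bounds in Condition \ref{c1}, and $\Delta$ may be chosen as follows.
\begin{enumerate}
\item[(i)] For any $K$, take $\Delta=\kappa E$. Here $E$ is the maximum of $\mathcal H_3$ along the two solutions, and $\kappa$ is the maximum of $\|\nabla K\|$ on a fixed ball containing their slow positions.
\item[(ii)] If $K=\omega(y)^2I$ with $\omega>0$, one may instead take $\Delta=\max_{k\le m}|\mathcal I(t_k)-\mathcal I_k|$, where $\mathcal I=\mathcal H_3/\omega$ is the action.
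\end{enumerate}
In particular, \eqref{claim} holds if $H\ge\sqrt\epsilon$ and $\Delta=\mathcal O(H)$.
\end{theorem}

\begin{proof}
Condition \ref{c1} bounds $\mathcal H_3\le\mathcal H-V$. Hence $\Delta=\mathcal O(1)$, and $x=\mathcal O(\sqrt\epsilon)$ along both solutions. This settles the fast positions.

For the slow positions, we find a phase-space function $w=v+\mathcal O(\sqrt\epsilon)$ and a function $R(t,y)$, bounded and Lipschitz uniformly in $\epsilon$, such that
\begin{equation}\label{w}
 \dot w=R(t,y)+\mathcal O(\sqrt\epsilon+\Delta),\qquad
 \frac{w_{k+1}-w_k}H=R(t_{k+1},y_{k+1})+\mathcal O(\sqrt\epsilon+\Delta).
\end{equation}
The first relation concerns the exact solution, and the second the numerical one. Put $f(y)=-\nabla_yV(0,y)$, so that $-\nabla_yV(x,y)=f(y)+\mathcal O(\sqrt\epsilon)$.

In case (i), take $w=v$ and $R=f$. Along the exact solution, the force $-\frac12x^TL_ix$ is $\mathcal O(\kappa E)$. The same is true throughout each substep $\phi^3$, where $\mathcal H_3$ is constant and equal to its value at the end of the step. This gives \eqref{w}.

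In case (ii), take
\[
 w=v-(x^Tu)\frac{\nabla\omega}{2\omega},\qquad
 R(t,y)=f(y)-\mathcal I(t)\nabla\omega(y).
\]
Along the flow of $\mathcal H_3$, both $y$ and $\mathcal I$ are constant, and
\[
 \dot w=-\epsilon^{-1}|x|^2\omega\nabla\omega
 -\big(|u|^2-\epsilon^{-1}\omega^2|x|^2\big)\frac{\nabla\omega}{2\omega}
 =-\mathcal I\,\nabla\omega .
\]
Along the flows of $\mathcal H_1$ and $\mathcal H_2$, we have $\dot w=\mathcal O(\sqrt\epsilon)$ and $\dot w=f(y)+\mathcal O(\sqrt\epsilon)$, respectively. Along both, $\dot{\mathcal I}=\mathcal O(1)$. Adding the three vector fields shows that $\mathcal I(t)$ is uniformly Lipschitz and gives the first relation in \eqref{w}. Following the three flows in turn gives the second.

In both cases we also have $\dot y=w+\mathcal O(\sqrt\epsilon)$ and $y_{k+1}=y_k+Hw_k+\mathcal O(H\sqrt\epsilon)$. Integrate the exact relations over $[t_k,t_{k+1}]$ and subtract the numerical ones. The error $e_k=|y(t_k)-y_k|+|w(t_k)-w_k|$ then satisfies
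\[
 e_{k+1}\le(1+cH)e_k+cH(H+\sqrt\epsilon+\Delta),\qquad e_0=0 .
\]
Therefore $e_k\le(\exp(cT)-1)(H+\sqrt\epsilon+\Delta)$.
\end{proof}

\section{An example: the case of a resonant scalar frequency}\label{sec:ex}

Let $d_f=d_s=1$, $K=\omega(y)^2$ and $V=V(y)$, where
\[
 \omega(y)=y,\qquad V(y)=-\log y\qquad\text{for }\tfrac12\le y\le3 .
\]
Extend both functions smoothly to $\mathbb R$, so that they are constant outside a compact set and $\omega>0$. Write $\delta=\sqrt\epsilon$. For a positive integer $m$, take
\begin{equation}\label{data}
 (x,u,y,v)(0)=(0,\sqrt2,1,1),\qquad T=1,\qquad H=\frac1m,\qquad\delta=\frac{H^2}{2\pi}.
\end{equation}
Then $H\ge\sqrt\epsilon$, which is the regime of coarse steps considered in \cite{TOM}. Along any exact solution of bounded energy, conservation of $\mathcal H$ gives
\begin{equation}\label{apriori}
 u,\ v,\ x/\delta=\mathcal O(1),\qquad
 \dot v=-V'-\omega\omega'x^2/\delta^2=\mathcal O(1).
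\end{equation}
The next two lemmas show that the numerical solution preserves the fast energy $\mathcal H_3$, whereas the exact solution nearly preserves the action $\mathcal H_3/\omega$.

\begin{lemma}\label{num}
With exact exponentials, $(x_k,u_k,y_k,v_k)=(0,\sqrt2,1+kH,1)$ for $0\le k\le m$.
\end{lemma}

\begin{proof}
Assume this for some $k<m$. The drift $\phi^1$ moves the slow position to $y=1+(k+1)H$, and the kick $\phi^2$ adds $H/y$ to $v$. During $\phi^3$ we have $x(s)=\sqrt2\,(\delta/y)\sin(ys/\delta)$. The total angle is $yH/\delta=2\pi(m+k+1)$. Hence $(x,u)$ returns to $(0,\sqrt2)$, and $v$ changes by
\[
 -\int_0^H\frac{y\,x(s)^2}{\delta^2}\,ds
 =-\frac2y\int_0^H\sin^2(ys/\delta)\,ds=-\frac Hy .
\]
This cancels the kick.
\end{proof}

\begin{lemma}\label{exact}
As $\delta\to0$, the exact solution satisfies $y(1)\le2-\frac1{36}+\mathcal O(\delta)$.
\end{lemma}

\begin{proof}
Let $[0,\tau]\subset[0,1]$ be the largest initial interval on which $0.5\le v\le1.1$. On it, $1+t/2\le y\le2.1$, and the action $\mathcal I=\mathcal H_3/y$ obeys
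\[
 \dot{\mathcal I}=\frac v{2y^2}\Big(\frac{y^2x^2}{\delta^2}-u^2\Big)
 =-\frac v{2y^2}\,\frac d{dt}(xu).
\]
By \eqref{apriori}, $xu=\mathcal O(\delta)$, and $v/y^2$ is bounded together with its derivative. Integration by parts gives $\mathcal I=1+\mathcal O(\delta)$. The energy identity $\frac12v^2+\mathcal Iy-\log y=\frac32$ therefore becomes
\[
 v^2=1-2g(y)+\mathcal O(\delta),\qquad g(y)=y-1-\log y .
\]
The function $g$ increases on $[1,\infty)$, with $g(1)=0$ and $g(2.1)<0.36$. For small $\delta$ it follows that $0.5<v<1.1$ on $[0,\tau]$, and so $\tau=1$. Finally,
\[
 g(y(t))\ge g(1+t/2)=\int_0^{t/2}\frac{s\,ds}{1+s}\ge\frac{t^2}{12},
\]
whence $v\le\frac12(1+v^2)\le1-t^2/12+\mathcal O(\delta)$. Integrate over $[0,1]$.
\end{proof}

\begin{lemma}\label{hyp}
For all large $m$, Conditions \ref{c1} and \ref{c2} hold with constants independent of $m$.
\end{lemma}

\begin{proof}
Condition \ref{c1} follows from \eqref{apriori} and Lemma \ref{num}; the numerical energy is $\frac32-\log(1+kH)$.

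For Condition \ref{c2}, consider any exact solution of bounded energy. The equations for $(x,u)$ are linear and homogeneous. So either $x\equiv0$, and we take $Q=1$, $a=0$, $\theta=t$, or $(x,u)$ never vanishes. In the latter case write $\omega x/\delta=r\cos\psi$ and $u=-r\sin\psi$, and put $\lambda=v\omega'/\omega$. The equations of motion give
\[
 \dot r=\lambda r\cos^2\psi,\qquad
 \dot\psi=\omega/\delta-\tfrac12\lambda\sin2\psi .
\]
By \eqref{apriori}, the functions $r$, $\lambda$ and $\dot\lambda$ are bounded. Take $Q=1$, $a=r/\omega$, $\varphi=\psi(0)$ and $\theta=\delta(\psi-\varphi)$. Then $x=\delta a\cos(\theta/\delta+\varphi)$, and
\[
 \dot a=-\lambda a\sin^2\psi,\qquad
 \dot\theta=\omega-\tfrac\delta2\lambda\sin2\psi,\qquad
 \ddot\theta=\lambda\omega-\tfrac\delta2\dot\lambda\sin2\psi-\lambda\dot\theta\cos2\psi .
\]
All three are bounded, and $\dot\theta\ge\frac12\min\omega>0$ for small $\delta$.
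\end{proof}

\begin{theorem}\label{counter}
For all large $m$, the example \eqref{data} satisfies Conditions \ref{c1} and \ref{c2} uniformly in $m$, and Integrator \ref{int1} with exact exponentials has error
\[
 |q(1)-q_m|>\tfrac1{40}.
\]
The same is true with Integrator \ref{int2} when $n$ is large enough, depending on $m$. Hence the two conditions do not imply \eqref{claim}.
\end{theorem}

\begin{proof}
The first statement follows from the three lemmas, since $y_m=2$. For the second, fix $m$. Locally uniformly in $y$,
\[
 \begin{bmatrix}A&B_i\\0&C\end{bmatrix}
 =I+h\begin{bmatrix}-N^T&M_i\\0&N\end{bmatrix}+\mathcal O(h^2),
\]
so the $2^n$-th power of this matrix tends to \eqref{exp} as $n\to\infty$. The $m$ numerical iterates and their energies therefore tend to those of Lemma \ref{num}.
\end{proof}

\begin{Remark}
The convergence argument in \cite{TOM} requires that the flow with constant $K$ amplify differences by at most $1+cH$ over one step, in the norm $(|q|^2+\epsilon|p|^2)^{1/2}$. This fails for the slow variables even when $V=0$. A unit difference in $v$ has norm $\sqrt\epsilon$, and after time $H$ it has produced a difference $H$ in $y$.
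\end{Remark}

\section{Related work}

\paragraph{Stiff integration:}
The method and the assertion of its symplecticity are due to Tao, Owhadi and Marsden \cite{TOM}; see also Tao's thesis \cite{Tao}. We know of no earlier proof other than theirs. Writing a scheme as a composition of drifts and kicks is a classical way to prove it symplectic \cite{HLW}, and such compositions underlie the multiple-timestep methods of \cite{GHWS,TBM}. Theorem \ref{main} shows that the scheme of \cite{TOM} is a multiple-timestep method whose $2^n$ inner steps are evaluated by $n$ squarings.

Step-size resonances of impulse methods are well known \cite{GSS}. They are also observed numerically in \cite[Section 4.1]{TOM}, and Theorem \ref{counter} shows that Conditions \ref{c1} and \ref{c2} do not exclude them. The role of the action in the limit $\epsilon\to0$ goes back to Rubin and Ungar \cite{RU}, and the integration by parts in Lemma \ref{exact} is the usual proof of its adiabatic invariance.

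Lubich and Weiss \cite{LW} trace the poor accuracy of the impulse method for varying frequencies to its failure to preserve the actions. For separated, non-resonant frequencies they prove error bounds for projected variants of that method. Our proof of Theorem \ref{conv} follows the same pattern, a Gronwall estimate for the slow variables once the action is controlled. The variable $w$ comes from the canonical transformation in \cite[Chapter XIV]{HLW}; see also Dobson, Le Bris and Legoll \cite[equation (10)]{DLL}.

\paragraph{Matrix exponentiation:}
Formula \eqref{exp} is due to Van Loan \cite{VL}, and \eqref{key} is the discrete form of the familiar doubling formula for his integral. Al-Mohy and Higham \cite{AH} compute the derivative of the matrix exponential by differentiating the scaling-and-squaring algorithm. The proof in \cite{TOM} takes a similar view and treats $G_i$ as a derivative of $F$, up to a constant matrix factor.

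Several of our ingredients are already present in \cite{TOM}. That paper chooses $C$ as the Verlet matrix of the fast variables and mentions symplectic integration of \eqref{stiff} with small steps as a more expensive alternative. It records $A^TC=I$ in its Lemma 3.3, and it uses the matrix form of \eqref{key} in its Lemma 3.6 to show that $F^TG_i$ is symmetric. What we add is that $B_i$ encodes exactly the Verlet kick on the slow momentum, and that \eqref{key} is a composition law for maps of the full phase space. With these two facts, the Jacobian criterion, the derivative identity and the symmetry of $F^TG_i$ are no longer needed.

The appendix of \cite{TOM} describes a second scheme, which updates the exponential from one step to the next. It is not covered by \cite[Theorem 3.1]{TOM}, and we make no claim about it.

\end{document}
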